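# Hardness of Basis Selection under the Unique Representation Property

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m\times n$ matrix $A$ has the unique representation property (URP) if any $m$ of its columns are linearly independent. The system $Ax=b$ then has at most one solution with $k\le m/2$ nonzero entries. We show that, unless NP = RP, no polynomial-time procedure finds this solution for all URP matrices. This holds even when $k\le m^{\epsilon}$ for a fixed $\epsilon>0$ and $n$ is at most a fixed power of $m$. Under the same assumption, the problem is hard at every fixed rational ratio $m/n<1$, with $k\le m^{1-c}$ for an absolute constant $c>0$. It is also hard with $k^{1-\epsilon}$ measurement vectors whose coefficient rows are in general position. The results concern exact recovery in the worst case. They rest on a deterministic construction, valid over every field, of a linear system whose sparse solutions are all linear combinations of encoded satisfying assignments of a given formula.

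## 1 Introduction

This paper asks whether a sparse solution that is unique by a wide margin can always be found efficiently. Rao and Kreutz-Delgado [1] use diversity minimization in place of combinatorial search, and propose regularization and multiple measurement vectors (MMV) to make it more reliable. The standard condition that makes the target of such methods well defined is the URP [2]. We show that, unless NP = RP, this condition is not enough for any polynomial-time method.

Section 2 states the problem and reviews earlier work. Section 3 converts a Boolean formula into a linear system that has no unintended sparse solutions. Section 4 deduces worst-case hardness for URP dictionaries, first with $k\le m^\epsilon$ and polynomially many columns, and then with a fixed ratio $m/n$ and $k\le m^{1-c}$. It also gives consequences for impulsive noise, codes and lattices. Section 5 treats the MMV problem.

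## 2 Sparse Solutions and Uniqueness

Basis selection seeks a solution with few nonzero entries of

$$Ax=b, \tag{1}$$

where $A$ is $m\times n$ and $m<n$. Write $\|x\|_0$ for the number of nonzero entries of $x$. If $A$ has the URP and $x$ solves (1) with $\|x\|_0=k$, then every other solution has more than $m-k$ nonzero entries. For $k\le m/2$, exhaustive search therefore identifies $x$.

Efficient recovery is known under stronger assumptions, such as incoherence [3] or restricted isometry [4]. For arbitrary dictionaries, small prediction error can be obtained when the support is random [5].

Without a uniqueness guarantee, finding the sparsest solution is NP-hard [6]. Approximating its size within $2^{\log^{1-\epsilon}n}$ is hard unless NP has quasi-polynomial algorithms [7, 8], and there are related bounds for inexact fits [9, 10]. For the closest vector and nearest codeword problems, NP-hardness within $n^{c/\log\log n}$ is proved in [11], and polynomial factors have been announced in [12]. These results do not assert that all small sets of columns are independent.

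In coding theory, our question is that of decoding below half the minimum distance, raised by Vardy [13]. Dumer, Micciancio and Sudan [14] proved hardness at any fixed fraction of the distance above one half. To our knowledge, NP-hardness at a fixed fraction below one half was open, over the reals as well as over finite fields.

Our construction uses weighted lists of local assignments with matching marginals, composed recursively, as in [7, 11]. Decoding a sparse solution into a short list of assignments is also the theme of [12]. The additional difficulty here is that a few columns in one local block are usually dependent. To prevent this, the smallest dependent set in a block must be much larger than the total number of blocks. We achieve this with the expanders of Kalev and Ta-Shma [15], which build on [16]. They give commuting projections, of which very few suffice to separate most members of a long list.

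Throughout, inputs have integer entries. An *efficient procedure* for a class of instances is a randomized algorithm that runs in time polynomial in the input length and succeeds with probability at least $2/3$ on each instance of the class. It may be given the sparsity bound $k$.

## 3 Encoding a Formula by Sparse Solutions

Fix a 3-CNF formula $\Phi$ in $N\ge2$ variables, an integer $s>N$, and a field $K$. The construction does not depend on $K$. Put $Q=s^{80}$ and $\ell=\lceil\log_2Q\rceil$.

### 3.1 Networks

A *word* is a variable with values $0,\dots,q-1$ for some $q\le Q$. A *register* is a finite list of words. A *link* from a register $U$ to a different register $V$ is a partial map $\pi$ from values of $U$ to values of $V$.

Each link is presented by a *program*. This consists of the words of $U$ and $V$, some auxiliary words, and constraints given by tables on at most three words each. We require that forgetting the auxiliary words is a bijection from the solutions of the program to the pairs $(u,\pi(u))$.

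A *network* is a finite collection of registers and links in which every register belongs to a link. Its *width* is the largest number of words in a program. A *solution* gives each register a value so that all links hold.

A *weighting* $\nu$ of a finite set is a function from that set to $K$. Its *atoms* are the elements of nonzero weight, and $|\nu|$ is their number. Its image under a map $\pi$ is

$$(\pi_*\nu)(v)=\sum_{\pi(u)=v}\nu(u).$$

Note that $|\pi_*\nu|\le|\nu|$.

A weighting $z$ of a network consists of a weighting $z_U$ of the values of each register $U$. It is *consistent* if, for every link, the atoms of $z_U$ lie in the domain of $\pi$ and $\pi_*z_U=z_V$. These are homogeneous linear conditions. It is *$t$-sparse* if $|z_U|\le t$ for every $U$. Each solution gives a consistent weighting, with weight one on the value of each register.

In our networks, every satisfying assignment $\beta$ of $\Phi$ has a designated solution, whose weighting is written $1_\beta$. The network is *$t$-rigid* if every consistent $t$-sparse weighting is a linear combination of the $1_\beta$.

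The starting network has one link. It goes from a register holding the $N$ variables to a register with a single one-valued word, and its constraints are the clauses of $\Phi$. This network is $t$-rigid for every $t$. However, its width is $N+1$, so its weightings have exponentially many entries. We shall reduce the width to a constant while retaining rigidity.

### 3.2 Reducing the Width

Suppose the width is at most an integer $r$, where $r_0<r\le s$ and $r_0$ is a sufficiently large absolute constant. Set

$$\kappa=\lceil r^{1/6}\rceil,\qquad h=r^5\ell^2,\qquad \gamma=16\kappa^7/r^5 .$$

Choose a prime $p$ with $h^2<p\le2h^2$, and put $e=\lfloor\log_pQ\rfloor$ and $\Delta=8\kappa e$. We will use three inequalities:

$$2\kappa^6he\Delta\le\gamma p,\qquad p\kappa^6s^3<h^e,\qquad 56(\kappa+2)^{21}\gamma\le\tfrac16 . \tag{2}$$

The first follows from $e\le\ell$ and $p>h^2$. For the second, we have $\ell\le s$, $p\le s^{15}$ and $\kappa^6\le s^2$. Its left side is thus at most $s^{20}$, while

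$$h^e\ge p^{e/3}>(Q/p)^{1/3}\ge s^{65/3}.$$

The left side of the third is $O(r^{-1/3})$. In particular, $e\ge1$, $\gamma\le1/56$ and $he\Delta<p$.

**Points and labels.** Let $I=\{0,\dots,\kappa-1\}$, and let $\Theta$ be the disjoint union of $I$ and $\mathbb F_p$. Elements of $\mathbb F_p$ are called *seeds*. A *point* is an element $\omega$ of $\Theta^7$, and a *cell* is a point of $I^7$. We write $\omega[j\leftarrow i]$ for $\omega$ with its $j$th coordinate replaced by $i$.

A *label* at a point with $\sigma$ seed coordinates is a polynomial in $\mathbb F_p[T]$ of degree less than $(\sigma+1)\kappa e$. It is stored in $(\sigma+1)\kappa$ words of $e$ coefficients each. All labels have degree less than $\Delta$.

Consider a link $\pi$ from $U$ to $V$. Place the words of $U$ in the cells $\{0\}\times I^6$, in lexicographic order. Place those of $V$ in $\{1\}\times I^6$ in the same way, and the auxiliary words in $\{2\}\times I^6$.

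A value $u$ in the domain of $\pi$ determines all these words. Label each occupied cell by the polynomial whose coefficients are the base-$p$ digits of its word. This has degree at most $e$. Label the other cells by zero. Extend the labels to all points by the rule

$$\phi(\omega)=\sum_{i\in I}(T-y)^{ei}\,\phi(\omega[j\leftarrow i])\qquad\text{whenever }\omega_j=y\in\mathbb F_p. \tag{3}$$

The multipliers commute, so the order in which coordinates are treated does not matter. Each application raises the degree by less than $\kappa e$, so the degree bounds hold. Call the resulting labelling $\phi_u$.

**The gadget of a link.** A *line in direction $j$* is obtained by fixing all coordinates except the $j$th. Arbitrary labels at its $\kappa$ points with $\omega_j\in I$ determine labels on the whole line by (3). We replace the link by a network, its *gadget*, with two kinds of registers.

- A *window* is a union of one to four parallel lines. Its register holds the $\kappa$ determining labels of each line.
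- A *probe* is a set of one to four points. Its register holds a label for each point.

There is a link from every window $W$ to every probe $P\subset W$, which reads off the labels on $P$. It is defined exactly when the following conditions hold:

- each occupied cell of $P$ has a label representing a value of its word;
- each unoccupied cell of $P$ has label zero;
- all old constraints whose words lie in $P$ are satisfied.

Each $\phi_u$ gives a solution of the gadget, whose weighting we denote by $1_u$.

A window has at most $32\kappa^2$ words, and a probe has at most $32\kappa$. Each probe word is a sum of $\mathbb F_p$-linear functions of single window words. Introducing the partial sums expresses this by constraints on three words, with at most $1024\kappa^3$ auxiliary words.

For each occupied cell of $P$, one more auxiliary word holds the decoded old word. It is tied to the first two words of the label, and the remaining words of that label are constrained to be zero. The old tables are applied to the decoded words. All auxiliary values are uniquely determined, and the new width is at most

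$$1100\kappa^3\le r^{2/3}. \tag{4}$$

A gadget has at most $7(p+\kappa)^{56}=(r\ell)^{O(1)}$ links and can be written down in time $s^{O(1)}$.

**Joining the gadgets.** For $\omega'\in\Theta^6$, the label $\phi_u(0,\omega')$ depends only on the value of $U$, and not on the link. We call it the *fingerprint* of that value at $\omega'$. Likewise, $\phi_u(1,\omega')$ is the fingerprint of the value of $V$.

For each old register $U$ and each $\omega'$, we merge into one register the probes $\{(0,\omega')\}$ of all links leaving $U$ and the probes $\{(1,\omega')\}$ of all links entering $U$. This gives the new network. Each solution of the old network induces one of the new network, and this defines the designated solutions.

### 3.3 Rigidity Results

Four lemmas lead to the main construction. The first is a form of the theorem of Kalev and Ta-Shma [15]. We include their argument because we need a conclusion about individual polynomials.

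**Lemma 1** *Let $\mathcal F$ be a set of at most $\kappa^6s^3$ polynomials in $\mathbb F_p[T]$ of degree less than $\Delta$. Each member can be given at most $he\Delta$ exceptional seeds so that the following holds. If $f\ne\tilde f$ are members and $y$ is exceptional for neither, then $(T-y)^e$ does not divide $\tilde f-f$.*

Proof: Assume $\mathcal F$ is nonempty. For a polynomial $R(Z_0,\dots,Z_{e-1})$, write $R[f]=R(f,f',\dots,f^{(e-1)})$, using formal derivatives.

By (2), $p|\mathcal F|<h^e$. Hence there is a nonzero $R_0$, of degree less than $h$ in each variable, with $R_0[f](y)=0$ for all $f\in\mathcal F$ and $y\in\mathbb F_p$. The degree of $R_0[f]$ is less than $he\Delta<p$, so $R_0[f]=0$.

While $R_i$ is not constant, let $Z_{a_i}$ be the variable of largest index occurring in it, and put $R_{i+1}=\partial R_i/\partial Z_{a_i}$. This derivative is nonzero because $h<p$. The sequence therefore ends with a nonzero constant. Let $i(f)$ be the least $i$ with $R_{i+1}[f]\ne0$, and declare the roots of $R_{i(f)+1}[f]$ exceptional for $f$.

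Suppose $y$ is exceptional for neither $f$ nor $\tilde f$, and $w=\tilde f-f\neq0$ vanishes at $y$ to exact order $d\ge e$. Then $R_j[f](y)=R_j[\tilde f](y)$ for every $j$. The first index at which this value is nonzero equals both $i(f)+1$ and $i(\tilde f)+1$. Write $i=i(f)=i(\tilde f)$ and $a=a_i<e$.

Modulo $(T-y)^{d-a+1}$, the derivatives of $w$ of order below $a$ vanish, and so does $(w^{(a)})^2$. Taylor expansion gives

$$0=R_i[\tilde f]-R_i[f]\equiv R_{i+1}[f]\,w^{(a)}\pmod{(T-y)^{d-a+1}}.$$

Since $d<p$, the polynomial $w^{(a)}$ vanishes at $y$ to exact order $d-a$. Also $R_{i+1}[f](y)\ne0$. This is a contradiction. ∎

An *array* is a family of polynomials $u_{l,i}$ of degree less than $\Delta$, where $i\in I$ and $l$ ranges over a fixed set of at most $\kappa^5$ indices. *Folding* it at a seed $y$ gives the family $\sum_i(T-y)^{ei}u_{l,i}$, indexed by $l$.

**Lemma 2** *Let $\nu$ be a weighting of arrays with $|\nu|\le s^3$. For some seed $y$, the image of $\nu$ under folding at $y$ has at least $(1-\gamma)|\nu|$ atoms.*

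Proof: Apply Lemma 1 to all entries of all atoms. Call an atom *bad* for $y$ if $y$ is exceptional for one of its entries. By (2), each atom is bad for at most $\gamma p/2$ seeds. Fix a seed for which at most $\gamma|\nu|/2$ atoms are bad.

Let $u,\tilde u$ be distinct atoms that are not bad. Choose an $l$ at which they differ, and the least $i$ with $u_{l,i}\ne\tilde u_{l,i}$. If their folds were equal, then $(T-y)^e$ would divide $u_{l,i}-\tilde u_{l,i}$, contrary to Lemma 1. So these atoms have distinct folds, and each bad atom shares its fold with at most one of them.

At least $(1-\gamma)|\nu|$ atoms therefore share their fold with no other atom. Their weights survive in the image. ∎

**Lemma 3** *Let $t\le s^2$. Every consistent $t$-sparse weighting of a gadget is a linear combination of at most $2t$ of the weightings $1_u$.*

Proof: First let $z$ be any consistent $s^3$-sparse weighting of the gadget. Write $z_\omega$ for its weighting of the probe $\{\omega\}$, and put $M=\max_\omega|z_\omega|$. We show how to halve $M$ by subtracting at most $M$ multiples of the $1_u$.

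*Step 1: every window $W$ satisfies*

$$|z_W|\le(1-\gamma)^{-7}M\le(1+8\gamma)M. \tag{5}$$

Let $W$ have direction $j$. By Lemma 2, there is a seed $y$ for which the probe $P=\{\omega\in W:\omega_j=y\}$ has $|z_P|\ge(1-\gamma)|z_W|$.

Now take the window $W'$ formed by the lines through $P$ in another direction. Consistency gives $|z_{W'}|\ge|z_P|$. Folding $W'$ gives a probe whose points agree in two coordinates. After all seven directions have been used, the probe is a single point. This proves (5). In particular, $M=0$ implies $z=0$.

*Step 2: most atoms at a maximizing point determine solutions.*

Suppose $M>0$, and fix $\omega^*$ with $|z_{\omega^*}|=M$. For any point $\omega$, put

$$\mathcal B(\omega)=\prod_{j=1}^7\bigl(I\cup\{\omega^*_j,\omega_j\}\bigr).$$

Consider the windows formed, in any direction, by the lines through $\omega^*$ and three points of $\mathcal B(\omega)$, with repetitions allowed. There are at most $7(\kappa+2)^{21}$ of them.

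Say that an atom lies *above* $v$ if its label at $\omega^*$ is $v$. Call an atom $v$ of $z_{\omega^*}$ *$\omega$-clean* if each of these windows has exactly one atom above $v$.

In each window, all $M$ atoms of $z_{\omega^*}$ have at least one atom above them. By (5), at most $8\gamma M$ have more than one. Hence, by (2), at least $5M/6$ atoms are $\omega$-clean.

Let $v$ be $\omega$-clean and let $\omega'\in\mathcal B(\omega)$. The probe $\{\omega^*,\omega'\}$ lies in one of these windows. It therefore has exactly one atom above $v$, and that atom has weight $z_{\omega^*}(v)$. Denote its label at $\omega'$ by $\psi_v(\omega')$. In every window $W$ under consideration, consistency forces the unique atom above $v$ to agree with $\psi_v$ on $W\cap\mathcal B(\omega)$.

Any three cells lie in one such window, and its atoms lie in the domains of all its links. So the labels $\psi_v$ on the cells represent a solution of the old program. Let $u(v)$ be the corresponding value of $U$.

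Each instance of (3) at a point of $\mathcal B(\omega)$ involves only points of $\mathcal B(\omega)$, and it holds in one of our windows. Induction on the number of seed coordinates gives

$$\psi_v=\phi_{u(v)}\quad\text{on }\mathcal B(\omega). \tag{6}$$

In particular, $\phi_{u(v)}(\omega^*)=v$. Every $\omega$-clean atom is also $\omega^*$-clean. The value $u(v)$ does not depend on $\omega$, since it is read from the probes joining $\omega^*$ to the cells.

*Step 3: subtraction.*

Define the consistent weighting

$$z'=z-\sum_{v\ \omega^*\text{-clean}}z_{\omega^*}(v)\,1_{u(v)}.$$

Fix any $\omega$ and consider the probe $\{\omega^*,\omega\}$. There $z$ has at most $(1+8\gamma)M\le7M/6$ atoms. The subtracted sum has at most $M$ atoms, one above each $\omega^*$-clean $v$.

By (6), the atoms above every $\omega$-clean $v$ coincide and have equal weights. They cancel, leaving at most

$$(7M/6-5M/6)+(M-5M/6)=M/2$$

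atoms. Since $z'_\omega$ is an image of the weighting of this probe, $|z'_\omega|\le M/2$.

Now start from a $t$-sparse weighting and repeat this operation. At most $t+t/2+\dots\le2t$ terms are subtracted in total. Every intermediate weighting is therefore $3t$-sparse, and $3t\le s^3$, so the argument continues to apply. Eventually $M=0$, and the remainder is zero. ∎

**Lemma 4** *Let $t\le s^2$. If the old network is $2t$-rigid, then the new network is $t$-rigid.*

Proof: Let $z'$ be a consistent $t$-sparse weighting of the new network. Consider an old link $\pi$ from $U$ to $V$. By Lemma 3, on its gadget we have

$$z'=\sum_u\nu_\pi(u)1_u, \tag{7}$$

where $\nu_\pi$ has at most $2t$ atoms, all in the domain of $\pi$. Let this link propose the weighting $\nu_\pi$ for $U$ and $\pi_*\nu_\pi$ for $V$.

Two proposals for the same register have the same image under every fingerprint, because the corresponding probes were merged. Their difference has at most $4t\le s^3$ atoms. Regard these atoms as arrays indexed by $I^6$. If the difference were nonzero, six applications of Lemma 2 would give a fingerprint with nonzero image. Hence all proposals for a register agree.

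The proposals thus form a consistent $2t$-sparse weighting of the old network, which by assumption equals $\sum_\beta c_\beta1_\beta$. Substituting its weighting of $U$ for $\nu_\pi$ in (7) shows that $z'=\sum_\beta c_\beta1_\beta$ on every gadget. ∎

**Theorem 1** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given a 3-CNF formula $\Phi$ in $N\ge2$ variables and an integer $s>N$, it outputs in time $s^{O(1)}$ a matrix $H_0$ with entries in $\{0,\pm1\}$ and $n$ columns, a $0/1$ row vector $w$, and an integer $k$, where*

$$s<n\le s^C,\qquad k\le N^C\,2^{C(\log\log s)^2}, \tag{8}$$

*such that:*

*(a) Each satisfying assignment $\beta$ has a $0/1$ vector $x_\beta$ with exactly $k$ ones, $H_0x_\beta=0$ and $wx_\beta=1$.*

*(b) Over every field, each $z$ with $H_0z=0$ and $\|z\|_0\le s$ is a linear combination of the vectors $x_\beta$.*

Proof: Begin with the starting network and $r=N+1$. While $r>r_0$, apply Section 3.2 and replace $r$ by $\lfloor r^{2/3}\rfloor$, as (4) permits.

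Let $J$ be the number of rounds. If $J\ge1$, then $(3/2)^{J-1}\le\log_2(N+1)$ and $s>r_0$, so $2^J\le2\log_2^2s\le s$. The starting network is $2^Js$-rigid. By Lemma 4, the final network is $s$-rigid.

Each round multiplies the number of links by $(r\ell)^{O(1)}$, and the product of the successive values of $r$ is at most $(N+1)^3$. The final number $k$ of registers is therefore $N^{O(1)}\ell^{O(J)}$, which satisfies (8).

The final width is at most $r_0$. Each register has at most $Q^{r_0}$ values, and every link can be tabulated in time $s^{O(1)}$. Take one unknown for each value of each register, and let $H_0z=0$ express consistency. Let $w$ sum the unknowns of one register. If necessary, add unknowns constrained to be zero so that $n>s$. With $x_\beta=1_\beta$, statement (a) is immediate, and (b) follows from rigidity. ∎

## 4 Hardness of Basis Selection

Let $H$ be $H_0$ with the row $w$ appended, and let $g=(0,\dots,0,1)^T$. Then $Hx_\beta=g$. Theorem 1 gives two facts over every field.

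- **(F1)** If $Hx=g$ and $\|x\|_0\le s$, then $\Phi$ is satisfiable. Indeed, $x$ is a nonzero combination of the $x_\beta$.
- **(F2)** If $\Phi$ has exactly one satisfying assignment, then any $s$ columns of $H$ are independent. Indeed, $Hz=0$ and $\|z\|_0\le s$ give $z=\lambda x_\beta$, and then $\lambda=wz=0$.

For any fixed $\epsilon>0$, taking $s$ to be a sufficiently large fixed power of $N$ gives $k\le s^\epsilon$ for large $N$, by (8). We always assume that $N$ is large.

We use the theorem of Valiant and Vazirani [17] in the following form. Suppose a randomized polynomial-time algorithm rejects every unsatisfiable 3-CNF formula, and accepts every uniquely satisfiable one with probability at least $1/2$. Then NP = RP.

### 4.1 Very Sparse Solutions

**Lemma 5** *Let $H'$ be an integer matrix with $n>m$ columns, any $m$ of which are independent. Let $G$ have $m$ rows and independent entries uniform on $\{1,\dots,10mn^m\}$. Then $GH'$ has the URP with probability at least $0.9$.*

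Proof: Each $m\times m$ minor of $GH'$ is a nonzero polynomial of degree $m$ in the entries of $G$. By the Schwartz–Zippel lemma, it vanishes with probability at most $1/(10n^m)$. There are at most $n^m$ such minors. ∎

The entries of $G$ have $O(m\log n)$ bits, so this step takes polynomial time.

**Theorem 2** *Fix $0<\epsilon<1$, and let $C$ be as in Theorem 1. Unless NP = RP, no efficient procedure recovers $x$ from $(A,Ax)$ for all URP matrices with $n\le m^C$ and all $x\in\{0,1\}^n$ with $\|x\|_0\le\min(m^\epsilon,m/2)$.*

Proof: Given $\Phi$, choose $s=N^{O(1)}$ with $k\le\min(s^\epsilon,s/2)$, and put $m=s$. Draw $G$ as in Lemma 5. Run the procedure on $A=GH$ and $b=Gg$, stopping it at its time bound. Accept if its output satisfies $Hx=g$ and $\|x\|_0\le s$.

By (F1), an unsatisfiable formula is never accepted. If $\Phi$ is uniquely satisfiable, then $A$ has the URP with probability at least $0.9$ by (F2) and Lemma 5, and $b=Ax_\beta$. We then accept with overall probability at least $0.6$. Hence NP = RP. ∎

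### 4.2 A Fixed Ratio of Rows to Columns

Hardness does not require a highly overcomplete dictionary. The next proof uses distance amplification in the manner of [18].

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $0<\rho<1$. Unless NP = RP, no efficient procedure recovers $x$ from $(A,Ax)$ for all URP matrices with $m=\lfloor\rho n\rfloor$ and all integer $x$ with $\|x\|_0\le\min(m^{1-c},m/2)$.*

Proof: Construct $H$ with $n_0$ columns and sparsity $k_0\le\sqrt s$. Reject if $Hz=g$ has no rational solution, and otherwise compute one solution $z_0$.

Put $\tau=(1-\rho)/3$, and choose a prime $q$ with $n_0<q\le2n_0$. Let $\theta=\lceil q/(\tau s)\rceil/q$, so that $1/(\tau s)\le\theta\le2/(\tau s)$. For $a,a'\in\mathbb F_q$, define

$$E_{a,a'}=\{1\le j\le n_0:\ (aj+a')\bmod q<\theta q\}.$$

For uniform $(a,a')$, the events $j\in E_{a,a'}$ are pairwise independent and have probability $\theta$. Define a linear map $S$ by

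$$(Sz)[a,a',t]=\sum_{j\in E_{a,a'}}z[j]\,t^{j-1},\qquad 1\le t\le\lceil n_0/\tau\rceil.$$

It has $n=q^2\lceil n_0/\tau\rceil\le s^{3C+1}$ output coordinates. Put $m=\lfloor\rho n\rfloor$.

Suppose $\Phi$ is uniquely satisfiable. By (F2), a nonzero $z\in\ker H$ has more than $s$ nonzero entries. By Chebyshev's inequality, at most a fraction $1/(\theta s)\le\tau$ of the sets $E_{a,a'}$ miss its support. Each remaining set gives a nonzero polynomial in $t$ with fewer than $n_0$ roots. Therefore

$$\|Sz\|_0\ge(1-\tau)^2n>m. \tag{9}$$

On the other hand, for large $N$,

$$\|Sx_\beta\|_0\le k_0\theta n\le ms^{-1/3}\le \min(m^{1-c},m/2),\qquad c=\frac1{9C+3}.$$

Compute a matrix $H'$ with kernel $S(\ker H)$, and put $g'=H'Sz_0$. Scale both to have integer entries. By (9), any $m$ columns of $H'$ are independent. Also $H'Sx_\beta=g'$.

After Lemma 5 is applied, a recovery procedure returns $x=Sx_\beta$ with probability at least $0.6$. Solve $Hz=g$ and $Sz=x$ together. By (9), the only solution is $x_\beta$. Accept if the computed solution has at most $s$ nonzero entries. By (F1), this never accepts an unsatisfiable formula. ∎

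Theorem 3 also applies to estimation in impulsive noise. Let the columns of $F$ form a basis of $\ker A$. By the URP, any $n-m$ rows of $F$ are independent. Any solution of $Ay=b$ has the form $y=Fv+x$, and finding $v$ gives $x$. Exact linear regression with a design in general position is therefore hard, unless NP = RP, even when at most $n^{1-c}$ of the $n$ observations are corrupted.

### 4.3 Approximation, Codes and Lattices

Theorem 1 is deterministic and holds over every field, which gives some further consequences. For comparison with (c) below, the lattice bound of [19] is $2^{\log^{1-\epsilon}n}$ under randomized quasi-polynomial reductions.

**Corollary 1** *There is an absolute constant $c'>0$ such that, unless P = NP, no deterministic polynomial-time algorithm approximates any of the following within a factor $n^{c'}$:*

*(a) the least number of nonzero entries in a solution of (1), over the reals or any fixed finite field;*

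*(b) the least number of dependent columns of a matrix with $n$ columns, over the same fields;*

*(c) the Euclidean length of a shortest nonzero vector of a lattice in $\mathbb Z^n$.*

Proof: Choose $s$ with $k\le\sqrt s$. Use the system $Hx=g$ for (a), the matrix $H_0$ for (b), and the lattice $\mathbb Z^n\cap\ker H_0$ for (c). A basis of this lattice is computable in polynomial time. If the system is infeasible or the kernel is zero, then $\Phi$ is unsatisfiable.

If $\Phi$ is satisfiable, there is an admissible $0/1$ vector with $k$ ones. Otherwise every admissible vector has more than $s$ nonzero entries. In each case the gap is at least $\sqrt{s/k}\ge n^{1/(4C)}$. ∎

**Corollary 2** *Fix $0<\epsilon<1$. Unless NP = RP, no efficient procedure, given $d$ and a binary linear code of minimum distance greater than $d$, corrects every pattern of at most $\min(d^\epsilon,d/2)$ errors.*

Proof: Choose $s$ as in Theorem 2, and take the code $\ker H$ over $\mathbb F_2$ with $d=s$. Use any solution of $Hy=g$ as the received word, rejecting if there is none. For a uniquely satisfiable formula, (F2) gives the distance bound, and the error pattern is $x_\beta$. Check the returned error pattern using (F1). ∎

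### 4.4 Scope of the Results

The constant $C$ produced by the proof is very large, and $c$ and $c'$ are correspondingly small. We prove independence of columns, but no useful bound on their conditioning. The results therefore do not conflict with guarantees based on incoherence or restricted isometry, and they say nothing about random dictionaries or random signals. They do show that, unless NP = RP, a polynomial-time worst-case guarantee for FOCUSS or any other method must assume more than the URP and $k\le m^\epsilon$.

## 5 Multiple Measurement Vectors

In the MMV problem of [1], one observes $B=AX$, where $X$ has $L$ columns and $k$ nonzero rows. If $X$ has rank $k<m$ and $A$ has the URP, the support consists exactly of the columns of $A$ in the range of $B$. It is then easily found (see [20]). The next result shows that $k^{1-\epsilon}$ measurement vectors do not suffice, even when the nonzero rows are in general position.

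**Theorem 4** *Fix $0<\epsilon<1$. Unless NP = RP, no efficient procedure recovers $X$ from $(A,AX)$ for all instances in which:*

- *$A$ has the URP and $n\le m^{C+1}$;*
- *$X$ has $k\le\min(m^\epsilon,m/2)$ nonzero rows and $L$ columns, with $k^{1-\epsilon}\le L\le k$;*
- *any $L$ nonzero rows of $X$ are linearly independent.*

Proof: Let $H$ have columns $h_1,\dots,h_{n_0}$, and let $k_0$ be the sparsity given by Theorem 1. Put $L=k_0^{\lceil1/\epsilon\rceil}$ and $k=k_0L$, so that $L\ge k^{1-\epsilon}$. By (8), we can choose $s=N^{O(1)}$ with $k\le\min(s^\epsilon,s/2)$.

Take an $n_0L\times L$ Vandermonde matrix with distinct integer nodes, and cut it into invertible $L\times L$ blocks $V_1,\dots,V_{n_0}$. Define

$$\tilde H=[\,h_1\otimes V_1^{-1},\ \dots,\ h_{n_0}\otimes V_{n_0}^{-1}\,],\qquad \tilde B=g\otimes I_L.$$

Suppose $\beta$ is the only satisfying assignment, and let the $j$th block of $X$ be $x_\beta[j]V_j$. Then $\tilde HX=\tilde B$. The matrix $X$ has $k$ nonzero rows, and any $L$ of them are independent.

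Let $z=(z_1,\dots,z_{n_0})$ be a null vector of $\tilde H$ with $\|z\|_0\le s$. For each $l$, the $l$th entries of the vectors $V_j^{-1}z_j$ form a null vector of $H$ with at most $s$ nonzero entries. By (F2), they all vanish. Hence any $s$ columns of $\tilde H$ are independent.

Clear denominators in $\tilde H$ and $\tilde B$, and apply Lemma 5 with $m=s$. With probability at least $0.9$, the instance $A=G\tilde H$, $B=G\tilde B$ belongs to the stated class. The nonzero blocks of the recovered matrix identify $x_\beta$. Checking this vector by (F1), as in Theorem 2, gives NP = RP. ∎
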